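# On the Number of Terms in Closed Forms of Exhaustive Message Splitting for $K$-Receiver Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exhaustive message splitting for $K$-receiver discrete memoryless broadcast channels (DM-BCs) with private messages. The scheme uses one auxiliary random variable for each nonempty set of receivers, and we ask how short a closed form for it can be. A closed form is any function of finitely many continuous additive terms, such as mutual informations among the scheme's variables, that lies between the scheme's sum rate and the sum capacity for every channel and every input distribution. We prove that the least number of terms is exactly $K(d_{K-1}-1)-2^K+2$, where $d_{K-1}$ is a Dedekind number. This equals $2, 9, 62, 805, 45418$ for $K=2,\dots,6$ and grows doubly exponentially. For the whole rate region we determine the number within a factor $2+o(1)$. An optimal closed form is obtained by replacing the orderings of the receivers in the formula of Tang, Xie and Wu with regular stochastic choice rules. Their formula itself is not achievable in general for any $K\ge3$: it gives $8$ bits on a channel whose sum capacity is $7.5$ bits.

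## I. Introduction

Inner bounds for broadcast channels rest on Cover's superposition coding [1] and Marton's binning [2]. For two receivers, the auxiliary rates of the combined scheme can be eliminated by hand, and the sum rate is the smaller of two information expressions [3]. This bound was recently shown to be suboptimal [4], but its short form makes it the usual benchmark.

For $K$ receivers, the natural extension has one codebook for every nonempty set of receivers. Romero and Varanasi [5] analyzed such schemes and left the auxiliary rates in the description. Tang, Xie and Wu [6] proposed exhaustive message splitting with $K$-level Marton coding, and stated a closed form with one inequality for each ordered subset of the receivers. For a related Gaussian scheme, Li, Yang and Shamai [7] noted that there are doubly exponentially many decoding constraints, and bounded the scheme's sum rate using a selection of them.

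In this paper we ask how many terms a correct closed form must have. Counting the facets of a polytope does not answer this question. An inequality that is essential for one probability mass function (pmf) can often be dropped, because the added rates are achievable in another way. This happens for Marton's region [8] and for the Han–Kobayashi region [9]. We therefore allow any formula in the scheme's random variables that dominates the scheme for each pmf and is achievable by some code. Its terms must be continuous and additive over parallel channels, but they may be combined arbitrarily.

We find the exact minimum for the sum rate, and the minimum for the region within a factor $2+o(1)$. Earlier work on the complexity of rate regions has considered the coefficients of routing regions [10] and the logical form of single-letter formulas [11]. We know of no earlier lower bound on the number of information terms.

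There are two difficulties. The first is to carry out the elimination for all $K$. We use random binning in the manner of [12], [13] to remove the sign constraints on the auxiliary rates. The remaining linear program has a dual described by the regular choice rules of Block and Marschak [14]. The sum-rate bounds of [6] correspond to the deterministic rules only.

The second difficulty is that excluding a formula requires a converse against all codes. We construct *padded channels*, on which a receiver loses rate for any shared input that it fails to decode. Given too few terms, we find two padded channels on which all the terms agree. We then place the same third channel in parallel with each, so that the scheme's sum rate on one product exceeds the sum capacity of the other. Products of broadcast channels were used to separate bounds in [15].

### A. Notations

We follow [3] and [6]. Alphabets are finite, logarithms are binary, and $K\ge2$. Let $\mathcal K=\{1,\dots,K\}$, let $\mathbb A$ be the family of its nonempty subsets, and put
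$$\mathbb A'=\{S\in\mathbb A:|S|\ge2\},\qquad \mathbb A(S)=\{S'\in\mathbb A:S'\supseteq S\},\qquad \mathbb A(k)=\mathbb A(\{k\}).$$
For random variables, $U(\mathcal F)=(U_S:S\in\mathcal F)$. For numbers, $b(\mathcal F)=\sum_{S\in\mathcal F}b_S$ and $R(T)=\sum_{k\in T}R_k$.

An *up-set* is a family $\mathcal F\subseteq\mathbb A$ closed under taking supersets. We write $T(\mathcal F)=\{k:\{k\}\in\mathcal F\}$. A *down-set* of $\mathbb A(k)$ is a subfamily closed under taking subsets that contain $k$. Let $\mathbb D_k$ be the collection of nonempty down-sets of $\mathbb A(k)$. Each of them contains $\{k\}$.

The Dedekind number $d_j$ counts the down-sets of the power set of a $j$-element set. Thus $|\mathbb D_k|=d_{K-1}-1$, and $d_1,\dots,d_5=3,6,20,168,7581$.

## II. Channel Model

A transmitter sends independent uniform messages $M_k\in[1:2^{nR_k}]$, $k\in\mathcal K$, over $n$ uses of a DM-BC $p(y_1,\dots,y_K|x)$. Receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region is the closure of the set of rate tuples for which the average error probability can be made to vanish.

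A *configuration* $P$ consists of a DM-BC, a pmf of auxiliary random variables $U(\mathbb A)$, and a map $X=x(U(\mathbb A))$. We write $\mathcal C(P)$ and $C(P)$ for the capacity region and the sum capacity of its channel. Put
$$h_S=H\big(U_S\mid U(\mathbb A(S)\setminus\{S\})\big),\qquad a_k(\mathcal D)=H\big(U(\mathcal D)\mid Y_k,U(\mathbb A(k)\setminus\mathcal D)\big).$$

Exhaustive message splitting writes $R_k=\sum_{S\ni k}R_{k,S}$ with $R_{k,S}\ge0$. The codebook for $S$ has message rate $\mathbf R_S=\sum_{k\in S}R_{k,S}$ and excess rate $r_S\ge0$. The covering and packing conditions are
$$r(\mathcal F)\ge h(\mathcal F)-H(U(\mathcal F))\quad\text{for all up-sets }\mathcal F,\tag{1}$$
$$\mathbf R(\mathcal D)+r(\mathcal D)\le h(\mathcal D)-a_k(\mathcal D)\quad\text{for all }k\text{ and }\mathcal D\in\mathbb D_k.\tag{2}$$
Let $\mathcal R(P)$ be the resulting set of rate tuples. Let $\sigma(P)$ be its largest sum rate, with $\sigma(P)=-\infty$ if the set is empty.

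Condition (2) is that of [6], and (1) is the recursive covering condition of [5]. The hierarchical covering conditions of [6] imply (1) by summing over levels. For independent auxiliaries, both versions hold with $r=0$. Our lower bounds use only that case, so the results below hold for either version.

The product $P\otimes P'$ uses the two channels in parallel, with auxiliaries $(U_S,U'_S)$ and with the two factors independent.

**Definition 1.** A *term* is a real function $L$ of configurations that is continuous in the channel transition probabilities and satisfies $L(P\otimes P')=L(P)+L(P')$. A *closed form for the sum rate* with $N$ terms consists of terms $L_1,\dots,L_N$ and an arbitrary function $\Psi$ such that
$$\sigma(P)\le\Psi\big(L_1(P),\dots,L_N(P)\big)\le C(P)\quad\text{for all }P.\tag{3}$$
A *closed form for the region* is defined in the same way, with $\Psi$ set-valued and $\mathcal R(P)\subseteq\Psi\subseteq\mathcal C(P)$.

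Every real linear combination of joint entropies of the variables $U_S,X,Y_k$ is a single term. A system of $N$ linear inequalities with such right-hand sides therefore uses at most $N$ terms, however many auxiliary rates it retains.

## III. Preliminary

A *choice rule* $\rho$ assigns to each $S\in\mathbb A$ a pmf $(\rho_k(S):k\in S)$. It is *regular* if
$$\rho_k(S)\ge\rho_k(S')\quad\text{whenever }k\in S\subseteq S'.$$

For an ordering $\pi$ of $\mathcal K$, let $\mathcal B_\pi(k)\in\mathbb D_k$ be the family of sets whose first member is $k$. These $K$ families partition $\mathbb A$, and they form the decomposition used in [6]. A pmf $\mu$ on orderings gives the regular rule
$$\rho^\mu_k(S)=\Pr_{\pi\sim\mu}\{S\in\mathcal B_\pi(k)\}.$$
The regular rules with values in $\{0,1\}$ are those given by a single ordering. Indeed, the receiver chosen from $\mathcal K$ is chosen from every set containing it, and one can remove it and repeat.

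If $\rho$ is regular and $0\le\tau<1$, the level set $\{\rho_k>\tau\}=\{S\in\mathbb A(k):\rho_k(S)>\tau\}$ belongs to $\mathbb D_k$. For a function $g$ on $\mathbb D_k$, define its Lovász extension [16] by
$$\widehat g(\rho_k)=\int_0^1g(\{\rho_k>\tau\})\,d\tau .$$
We need the following standard property.

**Lemma 1.** *Let $g(\mathcal D)=H(W(\mathcal D)\mid Y,W(\mathbb A(k)\setminus\mathcal D))$ for some random variables $W(\mathbb A(k))$ and $Y$. If a random $\mathcal D\in\mathbb D_k$ contains each $S$ with probability $\rho_k(S)$, then $\mathrm E\,g(\mathcal D)\le\widehat g(\rho_k)$.*

*Proof.* List $\mathbb A(k)$ as $S_1,S_2,\dots$ with $\rho_k$ nonincreasing, and put $\gamma_i=H(W_{S_i}\mid Y,W_{S_{i+1}},W_{S_{i+2}},\dots)$. The chain rule gives $g(\mathcal D)\le\sum_{S_i\in\mathcal D}\gamma_i$, with equality for initial segments. Level sets are initial segments, so $\mathrm E\,g(\mathcal D)\le\sum_i\rho_k(S_i)\gamma_i=\widehat g(\rho_k)$. ∎

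## IV. Main Results

**Theorem 1.** *The least number of terms in a closed form for the sum rate, in the sense of Definition 1, is*
$$N_K=K(d_{K-1}-1)-2^K+2 .$$
*For the region, the least number lies between $N_K$ and $2K(d_{K-1}-1)$. The lower bounds hold even if the closed form is required to be valid only for independent uniform auxiliaries.*

*Proof.* The upper bounds are proved in Section V-C and the lower bounds in Section VI-B. ∎

Kleitman [17] proved that $\log d_j=(1+o(1))\binom{j}{\lfloor j/2\rfloor}$. Hence both numbers have logarithm $(1+o(1))\,2^K/\sqrt{2\pi K}$. The following closed form attains $N_K$.

**Theorem 2.** *For every configuration $P$, the quantity*
$$\Phi(P)=\min_{\rho\ \mathrm{regular}}\Big[H(U(\mathbb A))-\sum_{k\in\mathcal K}\widehat a_k(\rho_k)\Big]\tag{4}$$
*satisfies $\sigma(P)\le\Phi(P)\le C(P)$.*

*Proof.* See Sections V-A and V-B. ∎

For the lower bounds we need channels that admit a tight converse. A *padded channel* with parameter $m\ge2$ has input $X=(X_S:S\in\mathbb A)$, where each $X_S$ is a binary vector, possibly empty. Let $V_k=X(\mathbb A(k)\cap\mathbb A')$ be the shared input of receiver $k$. The output $Y_k$ has two parts.

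1. The receiver observes $Z_k=(\Gamma_k,\Gamma_kV_k)$, where $\Gamma_k$ is a random matrix over $\mathbb F_2$.
2. For each bit $v$ of $V_k$, the private input $X_{\{k\}}$ has $m-1$ bits $w_1,\dots,w_{m-1}$. Put $w_m=v\oplus w_1\oplus\cdots\oplus w_{m-1}$. One of these $m$ *shares*, chosen uniformly, is erased. The receiver observes its position and the other $m-1$ shares.

The matrices and erasure positions are independent of each other and of the input. Let $s_k$ be the length of $X_{\{k\}}$, which is $m-1$ times that of $V_k$, and let $s=\sum_ks_k$. The *profile* of the channel is $f=(f_1,\dots,f_K)$, where $f_k(\mathcal D)$ is the expected rank of the columns of $\Gamma_k$ that multiply $X(\mathcal D\cap\mathbb A')$.

Profiles lie in the vector space
$$\mathcal V=\big\{(f_k:\mathbb D_k\to\mathbb R)_{k\in\mathcal K}\ :\ f_k(\{\{k\}\})=0\big\},\qquad \dim\mathcal V=K(d_{K-1}-2).$$
Each pmf $\mu$ on orderings defines a linear functional on this space,
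$$\ell_\mu(f)=\sum_k\widehat f_k(\rho_k^\mu).$$

**Lemma 2 (Padding Lemma).** *If $\rho^\mu_k(S)\le1-1/m$ for all $S\in\mathbb A'$ and $k\in S$, then a padded channel with parameter $m$ and profile $f$ has sum capacity at most $s+\ell_\mu(f)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *The functionals $\ell_\mu$, with $\mu$ of full support, span a space of dimension at least $N_K$.*

*Proof.* See Appendix B. ∎

For the rule given by an ordering $\pi$, the bracket in (4) is
$$B_\pi=H(U(\mathbb A))-\sum_ka_k(\mathcal B_\pi(k)).$$
This is the sum-rate bound of [6, Theorem 1] for $\pi$. With three receivers, exactly three more bounds are needed.

**Corollary 1.** *For $K=3$, $\Phi(P)$ is the minimum of the six quantities $B_\pi$ and the three quantities*
$$\tfrac12\Big[B_{(i,k,j)}+B_{(j,k,i)}-I(U_{ik};U_{jk}\mid Y_k,U_{123})\Big],\qquad k\in\mathcal K,\ \{i,j\}=\mathcal K\setminus\{k\}.\tag{5}$$

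*Proof.* Given a regular $\rho$, put $\mu(i,k,j)=\rho_k(\{k,j\})-\rho_k(\mathcal K)\ge0$. The two orderings that start with $i$ have total mass $1-\rho_k(\mathcal K)-\rho_j(\mathcal K)=\rho_i(\mathcal K)$. Hence $\mu$ is a pmf and $\rho=\rho^\mu$.

The only incomparable values of $\mathcal B_\pi(k)$ come from $(i,k,j)$ and $(j,k,i)$. Let $\alpha_k$ be the smaller of their masses. Moving mass $\alpha_k$ from each of these two families to their union and their intersection gives the law of the level sets of $\rho_k$. The bracket in (4) therefore equals
$$\sum_\pi\mu(\pi)B_\pi-\sum_k\alpha_kI(U_{ik};U_{jk}\mid Y_k,U_{123}).$$
This is a convex combination of the nine quantities. Each of the nine is attained, by a point mass or by an equal mixture of an ordering and its reverse. ∎

**Corollary 2.** *For every $K\ge3$ there is a DM-BC with sum capacity $15/2$ on which the region of [6, Theorem 1] contains a tuple with sum rate $8$.*

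*Proof.* See Section VI-A. ∎

**Remark 1 (Comparison and scope).** The inequalities in [6, Theorem 1] are consequences of the covering and packing conditions there. Corollary 2 shows that they are not sufficient, and it does not affect the coding scheme of [6].

Theorem 1 concerns a fixed list of terms in the scheme's own variables, and domination for each pmf. It does not exclude a shorter description that introduces further auxiliary random variables, or one that matches the scheme only after the union over pmfs. We also do not claim that the maximum of $\Phi$ is the sum capacity.

## V. Achievable Coding Scheme for Theorem 2

Call $b\in\mathbb R^{\mathbb A}$ *feasible* if
$$b(\mathcal D)\ge a_k(\mathcal D)\quad\text{for all }k\text{ and }\mathcal D\in\mathbb D_k.\tag{6}$$
Its entries may be negative. For an up-set $\mathcal F$, put $e(\mathcal F)=H(U(\mathcal F))-b(\mathcal F)$. This function is submodular, and $e(\emptyset)=0$.

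### A. Coding scheme for $K\ge2$

**Lemma 4.** *Let $b$ be feasible and let $\mathcal F_0$ be an up-set. A nonnegative tuple $R$ belongs to $\mathcal C(P)$ if*
$$R(T(\mathcal F))\le e(\mathcal F)-e(\mathcal F_0)\quad\text{for all up-sets }\mathcal F\supseteq\mathcal F_0.\tag{7}$$

We use the following result [12, Theorem 1]. Let $(W_1^n,\dots,W_p^n,Q^n)$ be i.i.d., and bin each $W_i^n$ uniformly and independently at rate $c_i$. Suppose that $\sum_{i\in I}c_i<H((W_i)_{i\in I}\mid Q)$ for every nonempty $I$. Then the law of $Q^n$ and the bin indices approaches, in expected total variation, the law under which the indices are uniform, mutually independent and independent of $Q^n$. The use of nested binning in place of superposition is also from [12].

*Proof of Lemma 4.* We may assume $R\ne0$.

*1) Choice of rates.* Fix $\eta\in(0,1)$ and $0<\zeta<2^{-K}\eta\min\{R_k:R_k>0\}$. Put $R'=(1-\eta)R$ and $b'_S=b_S+\zeta$, and let
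$$e'(\mathcal F)=H(U(\mathcal F))-b'(\mathcal F)-R'(T(\mathcal F)).$$
By (7), $R(T(\mathcal F_0))=0$, and every up-set $\mathcal F\supseteq\mathcal F_0$ satisfies
$$e'(\mathcal F)-e'(\mathcal F_0)\ge\eta R(T(\mathcal F))-2^K\zeta .$$
Among these up-sets, let $\mathcal F_1$ be an inclusion-maximal minimizer of $e'$. Then $R(T(\mathcal F_1))=0$. With $Q=U(\mathcal F_1)$, maximality gives
$$b'(\mathcal F\setminus\mathcal F_1)+R'(T(\mathcal F))<H(U(\mathcal F)\mid Q)\quad\text{for all up-sets }\mathcal F\supsetneq\mathcal F_1.\tag{8}$$
From (6) we also have
$$b'(\mathcal D)>a_k(\mathcal D)\quad\text{for all }\mathcal D\in\mathbb D_k\text{ disjoint from }\mathcal F_1.\tag{9}$$

For each $S\notin\mathcal F_1$, append to $U_S$ a string of $c$ fresh uniform bits that do not affect $X$, and increase $b'_S$ by $c$. This preserves (8) and (9). Taking $c$ large, we may assume $b'_S>0$ for all $S\notin\mathcal F_1$.

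*2) Codebook generation.* For each $S\notin\mathcal F_1$, randomly bin the sequences $u^n(\mathbb A(S))$ at rate $b'_S$, and call the index $J_S$. For each $k$ with $R_k>0$, independently bin the sequences $u^n(\mathbb A(k))$ at rate $R'_k$, and call the index $M_k$.

*3) Encoding.* All terminals share an i.i.d. sequence $Q^n$ and independent uniform indices $J_S$. The encoder draws $U^n(\mathbb A)$ from the i.i.d. law conditioned on $Q^n$, these indices and the messages. If the conditioning event is null, it makes an arbitrary choice. It sends $x(U_i(\mathbb A))$ at time $i$.

*4) Decoding.* Receiver $k$ looks for the unique $u^n(\mathbb A(k))$ that is jointly typical with $Y_k^n$, agrees with $Q^n$ on $\mathbb A(k)\cap\mathcal F_1$, and has the indices $J_S$ for $S\in\mathbb A(k)\setminus\mathcal F_1$. It outputs the message index of this sequence.

*5) Analysis of the probability of error.* Suppose first that $U^n(\mathbb A)$ is i.i.d. and that all indices are computed from it. The true sequence is then typical with probability tending to one.

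For a wrong candidate, let $\mathcal D$ consist of those $S\in\mathbb A(k)$ for which the candidate differs from the truth somewhere on $\mathbb A(S)$. Then $\mathcal D\in\mathbb D_k$ and $\mathcal D\cap\mathcal F_1=\emptyset$. At most $2^{n(a_k(\mathcal D)+\delta(\epsilon))}$ typical candidates have a given $\mathcal D$. Each matches the indices with probability $2^{-nb'(\mathcal D)}$. By (9), the error probability vanishes for small $\epsilon$.

Now take any nonempty collection of indices. The components binned by them, together with $\mathcal F_1$, form an up-set $\mathcal F\supsetneq\mathcal F_1$. Their total rate is at most the left side of (8). The quoted theorem therefore applies, so the law just analyzed and the law produced by the encoder have vanishing expected total variation distance. Fixing a good realization of the binning, the shared variables and the encoder's randomness gives a code of rates $R'$. Finally let $\eta\to0$. ∎

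### B. Eliminating $(b_S:S\in\mathbb A)$

Let $\beta$ be the minimum of $b(\mathbb A)$ over feasible $b$. By linear programming duality,
$$\beta=\max\Big\{\sum_{k,\mathcal D}y_k(\mathcal D)a_k(\mathcal D)\ :\ y\ge0,\ \ \sum_k\sum_{\mathcal D\in\mathbb D_k:\,S\in\mathcal D}y_k(\mathcal D)=1\ \text{ for all }S\in\mathbb A\Big\}.$$
The constraint for $S=\{k\}$ says that $y_k$ is a pmf on $\mathbb D_k$. Hence $\rho_k(S)=\sum_{\mathcal D\ni S}y_k(\mathcal D)$ is a regular choice rule. By Lemma 1, the objective is at most $\sum_k\widehat a_k(\rho_k)$. Conversely, the level sets of any regular rule, at a uniform level $\tau$, give an admissible $y$ with exactly this value. Therefore
$$\Phi(P)=H(U(\mathbb A))-\beta.\tag{10}$$

Given rates satisfying (1) and (2), put $b_S=h_S-\mathbf R_S-r_S$. This vector is feasible by (2). Condition (1) gives
$$R(T(\mathcal F))\le\mathbf R(\mathcal F)\le e(\mathcal F)\quad\text{for all up-sets }\mathcal F.\tag{11}$$
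Taking $\mathcal F=\mathbb A$ and using (10) yields $\sigma(P)\le\Phi(P)$.

For the other inequality, take a feasible $b$ with $b(\mathbb A)=\beta$. Let $\mathcal F_0$ minimize $e$ over all up-sets, so that $e(\mathcal F_0)\le0$. For $T\subseteq\mathcal K$ define
$$\varphi(T)=\min\{e(\mathcal F):\mathcal F\supseteq\mathcal F_0,\ T(\mathcal F)\supseteq T\}-e(\mathcal F_0).$$
This function is nondecreasing and vanishes at $\emptyset$. It is submodular, as one sees by taking the union and intersection of two minimizers. The rates
$$R_k=\varphi(\{1,\dots,k\})-\varphi(\{1,\dots,k-1\})$$
are therefore nonnegative and satisfy $R(T)\le\varphi(T)$ for all $T$. Thus (7) holds. Their sum is $e(\mathbb A)-e(\mathcal F_0)\ge\Phi(P)$, and Lemma 4 completes the proof of Theorem 2. ∎

### C. Counting the terms

Each bracket in (4) is a linear function of the vector
$$\big(H(U(\mathbb A)),\ (a_k(\mathcal D))_{k,\mathcal D}\big)\in\mathbb R^{1+K(d_{K-1}-1)}.$$
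For any $g\in\mathbb R^{\mathbb A}$, this function vanishes at $\big(g(\mathbb A),(g(\mathcal D))_{k,\mathcal D}\big)$, because $\sum_k\sum_{S\ni k}\rho_k(S)g_S=g(\mathbb A)$. Such vectors form a subspace of dimension $2^K-1$, since the sums $g(\mathcal D)$ determine $g$. The brackets thus span a space of dimension at most
$$1+K(d_{K-1}-1)-(2^K-1)=N_K.$$
A basis of this space gives at most $N_K$ terms that determine $\Phi$.

For the region, let $\mathcal R^*(P)$ consist of the nonnegative $R$ for which some feasible $b$ satisfies $R(T(\mathcal F))\le e(\mathcal F)$ for all up-sets with $T(\mathcal F)\ne\emptyset$. By (11), it contains $\mathcal R(P)$.

Take $R\in\mathcal R^*(P)$ and minimize $e(\mathcal F)-R(T(\mathcal F))$ over all up-sets. If the minimum is zero, (7) holds with $\mathcal F_0=\emptyset$. If it is negative, a minimizer $\mathcal F_0$ has $T(\mathcal F_0)=\emptyset$, and (7) again holds. Hence $\mathcal R^*(P)\subseteq\mathcal C(P)$.

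This region depends only on the terms $a_k(\mathcal D)$ and on the terms $H(U(\mathcal F))$ with $T(\mathcal F)\ne\emptyset$. An up-set containing $\{k\}$ is determined by its members that avoid $k$, so there are $d_{K-1}-1$ of them for each $k$. In total, at most $2K(d_{K-1}-1)$ terms are used.

## VI. Converse for Theorem 1

We regard a padded channel as a configuration by taking $U_S=X_S$ independent and uniform. The unerased shares are then uniform and independent of $V_k$. With $r=0$, condition (1) holds and (2) becomes
$$\mathbf R(\mathcal D)\le I\big(X(\mathcal D);Y_k\mid X(\mathbb A(k)\setminus\mathcal D)\big)=s_k+f_k(\mathcal D).\tag{12}$$
A product of padded channels with the same $m$ is a padded channel, and both $s_k$ and $f_k$ add. We begin with a three-receiver example and then treat general $K$.

### A. A padded channel with 3 receivers

Take $m=2$. Let $X_{12},X_{13},X_{23}$ be single bits, and let $X_{123}$ be empty. Let $\Gamma_k=(1\ \ 1)$, so that receiver $k$ observes the sum of its two shared bits. Then $s_k=2$. Moreover $f_k(\mathcal D)=1$ if $\mathcal D$ contains a pair, and $f_k(\mathcal D)=0$ otherwise.

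For uniform $\mu$ we have $\rho^\mu_k(S)=1/|S|$ and $\ell_\mu(f)=3/2$. Lemma 2 bounds the sum capacity by $15/2$. The rates $\mathbf R_{\{k\}}=2$ and $\mathbf R_{\{i,j\}}=1/2$ satisfy (12) and attain this bound.

For independent auxiliaries, the inequality of [6, Theorem 1] for an ordered set $T$ reads
$$R(T)\le\sum_{k\in T}I\big(U(\mathcal D_k);Y_k\mid U(\mathbb A(k)\setminus\mathcal D_k)\big),$$
where $\mathcal D_k$ consists of the sets that contain $k$ and no earlier member of $T$. By (12), the first, second and third receivers contribute $3$, $3$ and $2$. Hence $(3,3,2)$ satisfies all these inequalities, although its sum is $8$. In contrast, each quantity in (5) equals $(8+8-1)/2=15/2$.

For $K>3$, add receivers with constant outputs and zero rates, and make all new auxiliaries constant. This proves Corollary 2. ∎

### B. Converse for $K\ge2$

A closed form for the region gives one for the sum rate with the same terms. It therefore suffices to show that (3) is impossible when $N<N_K$.

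*1) Test channels.* By Lemma 3, there are pmfs $\mu_1,\dots,\mu_{N_K}$ of full support whose functionals $\ell_{\mu_i}$ are linearly independent. Full support implies $\rho_k^{\mu_i}(S)<1$ for $S\in\mathbb A'$. Fix $m$ so large that Lemma 2 applies to every $\mu_i$.

Let $X_S$ be one bit for each $S\in\mathbb A'$. Let $\Gamma_k$ be a single row, the indicator of a random subfamily $\mathcal G_k\subseteq\mathbb A(k)\cap\mathbb A'$ with pmf $t_k$. Call this configuration $P_t$, where $t=(t_1,\dots,t_K)$. Its profile is
$$f^t_k(\mathcal D)=\Pr\{\mathcal G_k\cap\mathcal D\ne\emptyset\},$$
which is affine in $t$.

The set of these profiles has nonempty interior in $\mathcal V$. To see this, take $\mathcal G_k=\mathbb A(k)\setminus\mathcal E$ with $\mathcal E\in\mathbb D_k$, which gives $f_k(\mathcal D)=1-\mathbf 1\{\mathcal D\subseteq\mathcal E\}$. The matrix $\mathbf 1\{\mathcal D\subseteq\mathcal E\}$ is triangular with unit diagonal when the down-sets are listed by size. Thus $\mathcal E=\mathbb A(k)$ gives the zero function, and the other choices give $d_{K-1}-2$ linearly independent functions.

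Consequently there is an $N_K$-dimensional simplex of parameters on which the map $t\mapsto(\ell_{\mu_i}(f^t))_i$ is injective.

*2) Two channels with equal terms.* The map $t\mapsto(L_1(P_t),\dots,L_N(P_t))$ is continuous, and $N<N_K$. By the Borsuk–Ulam theorem, applied to a sphere inside the simplex, it takes the same value at two distinct points $t,t'$. After exchanging them if necessary, some $\mu=\mu_i$ satisfies
$$\ell_\mu(f^t)<\ell_\mu(f^{t'}).\tag{13}$$

*3) The parallel channel.* Write $\rho=\rho^\mu$. For each $k$, list $\mathbb A(k)\cap\mathbb A'$ with $\rho_k$ nonincreasing. Let $p_k(S)$ be the probability, under $t'$, that $S$ is the first member of $\mathcal G_k$ in this list. Then
$$\sum_{S\in\mathcal D\cap\mathbb A'}p_k(S)\le f^{t'}_k(\mathcal D),\qquad \widehat{f^{t'}_k}(\rho_k)=\mathrm E\max_{S\in\mathcal G_k}\rho_k(S)=\sum_S\rho_k(S)p_k(S),\tag{14}$$
where an empty maximum is zero.

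Let $P^*$ be the padded channel with parameter $m$ and one bit for each $S\in\mathbb A'$, in which $\Gamma_k$ is diagonal and its entry for $S$ equals $1$ with probability $1-p_k(S)$. Its profile is
$$f^*_k(\mathcal D)=\sum_{S\in\mathcal D\cap\mathbb A'}(1-p_k(S)).$$
By (14) and $\sum_{k\in S}\rho_k(S)=1$,
$$f^{t'}_k(\mathcal D)+f^*_k(\mathcal D)\ge|\mathcal D\cap\mathbb A'|,\qquad \ell_\mu(f^{t'})+\ell_\mu(f^*)=|\mathbb A'|.\tag{15}$$

*4) Comparison of the products.* The products $P_t\otimes P^*$ and $P_{t'}\otimes P^*$ have the same private input lengths $s_k$. On the second product, (12) and (15) allow $\mathbf R_{\{k\}}=s_k$ and $\mathbf R_S=1$ for all $S\in\mathbb A'$. On the first product, Lemma 2 applies. Using (13) and (15), we obtain
$$C(P_t\otimes P^*)\le s+\ell_\mu(f^t)+\ell_\mu(f^*)<s+|\mathbb A'|\le\sigma(P_{t'}\otimes P^*).$$
By additivity, all $N$ terms agree on the two products, and hence so does $\Psi$. This contradicts (3) and completes the proof of Theorem 1. ∎

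## VII. Conclusion

We determined the least number of continuous additive terms in an achievable formula that dominates the sum rate of exhaustive message splitting for every pmf. It is $K(d_{K-1}-1)-2^K+2$, only $2^K-2$ fewer than the number of packing constraints before elimination. Orderings of the receivers suffice for $K=2$ but not for $K\ge3$, where regular choice rules give a correct formula with the fewest terms. For the whole region, the exact number remains open within a factor $2+o(1)$.

## Appendix A: Proof of the Padding Lemma

Consider a sequence of codes with vanishing error probability. In this appendix all channel variables denote blocks of length $n$. Put $\theta=1-1/m$ and $\rho=\rho^\mu$. Let $W_k$ be the list of all shares of receiver $k$, let $E_k$ be the erasure positions, and let $O_k$ be the $ns_k$ unerased shares.

Each share survives with probability $\theta$, and $E_k$ is independent of $(W_k,Z_k,M_k)$. As in Shearer's lemma [18], the chain rule gives
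$$H(O_k\mid E_k,Z_k,M_k)\ge\theta\sum_iH(W_{k,i}\mid W_k^{i-1},Z_k,M_k)=\theta H(W_k\mid Z_k,M_k).$$
The right side is at least $\theta H(V_k\mid Z_k,M_k)$, because the shares determine $V_k$. Fano's inequality and the Markov chain $M_k-V_k-Z_k$ now give
$$\begin{aligned}
nR_k-o(n)&\le I(M_k;Z_k)+I(M_k;O_k\mid E_k,Z_k)\\
&\le I(M_k;V_k)-I(M_k;V_k\mid Z_k)+ns_k-\theta H(V_k\mid Z_k,M_k)\\
&\le ns_k+I(M_k;V_k)-\theta H(V_k\mid Z_k).
\end{aligned}$$
The messages are independent, so $\sum_kI(M_k;V_k)\le H(X(\mathbb A'))$. Therefore
$$nR(\mathcal K)-o(n)\le ns+H(X(\mathbb A'))-\theta\sum_kH(V_k\mid Z_k).\tag{16}$$

For $\mathcal D\in\mathbb D_k$ put
$$g_k(\mathcal D)=H\big(X(\mathcal D\cap\mathbb A')\mid X(\mathbb A(k)\setminus\mathcal D)\big).$$
Given the matrices and $X(\mathbb A(k)\setminus\mathcal D)$, each linear observation lies in a known coset of the span of the columns belonging to $\mathcal D$. Hence $Z_k$ carries at most $nf_k(\mathcal D)$ bits of conditional information about $X(\mathcal D\cap\mathbb A')$, and
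$$H(V_k\mid Z_k)\ge g_k(\mathcal D)-nf_k(\mathcal D).$$

Apply this with $\mathcal D=\{\rho_k>\tau\}$ and integrate over $0\le\tau<\theta$. For $\theta\le\tau<1$, the hypothesis makes the level set equal to $\{\{k\}\}$, where $g_k$ and $f_k$ vanish. Lemma 1, with the variable indexed by $\{k\}$ taken to be constant, then gives
$$\theta H(V_k\mid Z_k)\ge\widehat g_k(\rho_k)-n\widehat f_k(\rho_k)\ge\mathrm E_{\pi\sim\mu}\,g_k(\mathcal B_\pi(k))-n\widehat f_k(\rho_k).\tag{17}$$

For each $\pi$, every set in $\mathbb A(k)\setminus\mathcal B_\pi(k)$ lies in $\mathcal B_\pi(j)\cap\mathbb A'$ for some $j$ preceding $k$. The chain rule thus gives $\sum_kg_k(\mathcal B_\pi(k))\ge H(X(\mathbb A'))$. Summing (17) over $k$ and substituting in (16) yields $R(\mathcal K)\le s+\ell_\mu(f)$. ∎

## Appendix B: Proof of Lemma 3

Suppose that $f\in\mathcal V$ satisfies $\ell_\mu(f)=0$ for every $\mu$ of full support. We show that
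$$f_k(\mathcal D)=g(\mathcal D\cap\mathbb A')\quad\text{for some }g\in\mathbb R^{\mathbb A'}\text{ with }g(\mathbb A')=0.\tag{18}$$
Such $f$ form a space of dimension at most $2^K-K-2$. The functionals then span a space of dimension at least
$$K(d_{K-1}-2)-(2^K-K-2)=N_K.$$

We allow $\mu$ to range over the open cone of positive weights on orderings. On this cone we extend $\rho^\mu$ linearly and $\ell_\mu(f)$ by positive homogeneity.

*1) Linear identities.* Suppose that
$$\sum_{S\in\mathbb A'}\sum_{k\in S}c(k,S)\rho_k^\mu(S)=0\quad\text{for all }\mu.$$
By continuity this also holds for single orderings. Take an ordering in which $i$ and $j$ are adjacent and are followed by exactly the receivers in $G$. Exchanging $i$ and $j$ gives
$$\sum_{\{i,j\}\subseteq S\subseteq G\cup\{i,j\}}\big(c(i,S)-c(j,S)\big)=0 .$$
Induction on $|G|$ shows that $c(k,S)=g_S$ does not depend on $k\in S$. The identity then says that $g(\mathbb A')=0$.

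*2) A prescribed tie.* Fix $k$ and $\mathcal D\in\mathbb D_k$. Let $S,S'\notin\mathcal D$ be distinct sets such that $\mathcal D\cup\{S\}$ and $\mathcal D\cup\{S'\}$ belong to $\mathbb D_k$. They are incomparable and lie in $\mathbb A'$. Put
$$\lambda(\mu)=\rho_k^\mu(S)-\rho^\mu_k(S').$$

List $\mathbb A(k)$ compatibly with inclusion, beginning with the members of $\mathcal D$ and continuing with $S,S'$. Choose integers $\nu(A)$ that decrease strictly along this list, except that $\nu(S)=\nu(S')$. For $G\in\mathbb A(k)$ define
$$q(G)=\sum_{A\supseteq G}(-1)^{|A\setminus G|}\,2^{K\nu(A)} .$$
These are Block–Marschak polynomials [14], and the use of rapidly growing values is similar to an argument of Kreps [19]. The summand $A=G$ exceeds the sum of the absolute values of the others, so $q(G)>0$. Möbius inversion gives $\sum_{G\supseteq A}q(G)=2^{K\nu(A)}$.

Spread weight $q(G)$ evenly over the orderings in which $G$ consists of $k$ and its successors. This gives a positive $\mu$ with $\rho^\mu_k(A)=2^{K\nu(A)}$. In particular, $S$ and $S'$ are tied at receiver $k$, and exactly the members of $\mathcal D$ have larger values.

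*3) Removing the other ties.* Consider a linear form $\rho^\mu_j(A)-\rho^\mu_j(A')$, where $A,A'\in\mathbb A(j)\cap\mathbb A'$ are distinct. Suppose it equals $\alpha\lambda$ for some real $\alpha$, and apply step 1 to the difference.

If $j\ne k$, every member of $A$ and of $A'$ must have a nonzero coefficient. This forces $A=A'=\{j,k\}$, which is impossible. If $j=k$, every set in $\mathbb A'$ has a member with coefficient zero. Then all coefficients vanish, and $\{A,A'\}=\{S,S'\}$. The same argument shows that $\lambda$ is not identically zero.

We can therefore perturb $\mu$ within the hyperplane $\lambda=0$ so that no other tie remains at any receiver. (For positive weights, the singleton $\{j\}$ always has the strictly largest value at receiver $j$.) Near the perturbed point, $\ell_\mu(f)$ is a linear function of $\mu$ plus $\Delta\max\{\lambda(\mu),0\}$, where
$$\Delta=f_k(\mathcal D\cup\{S\})+f_k(\mathcal D\cup\{S'\})-f_k(\mathcal D)-f_k(\mathcal D\cup\{S,S'\}).$$
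Since $\ell_\mu(f)$ vanishes identically, $\Delta=0$.

*4) Conclusion of the proof.* Consider an increment $f_k(\mathcal D\cup\{S\})-f_k(\mathcal D)$ between members of $\mathbb D_k$. Because $\Delta=0$, it is unchanged if we delete from $\mathcal D$ a maximal member that is not contained in $S$. Repeating this leaves exactly the proper subsets of $S$ that contain $k$. The increment thus depends only on $k$ and $S$, and we call it $c(k,S)$.

It follows that $f_k(\mathcal D)=\sum_{S\in\mathcal D\cap\mathbb A'}c(k,S)$, and hence
$$\ell_\mu(f)=\sum_{S\in\mathbb A'}\sum_{k\in S}c(k,S)\rho_k^\mu(S).$$
Step 1 now gives (18). ∎

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, 1972.

[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

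[4] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[5] H. Romero and M. K. Varanasi, "Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework," arXiv:2011.04745, 2020.

[6] R. Tang, S. Xie, and Y. Wu, "On the achievable rate region of the $K$-receiver broadcast channels via exhaustive message splitting," arXiv:2010.00851, 2020. All citations refer to this version.

[7] Z. Li, S. Yang, and S. Shamai, "On linearly precoded rate splitting for Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 67, no. 7, 2021.

[8] Y. Liang, G. Kramer, and H. V. Poor, "On the equivalence of two achievable regions for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[9] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

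[10] A. Kakhbod and S. M. S. Tabatabaei Yazdi, "On describing the routing capacity regions of networks," arXiv:1004.1236, 2010.

[11] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of capacity regions," arXiv:2108.07324, 2021.

[12] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[13] J. Muramatsu and S. Miyake, "Multi-terminal codes using constrained-random-number generators," arXiv:1801.02875, 2018.

[14] H. D. Block and J. Marschak, "Random orderings and stochastic theories of responses," in *Contributions to Probability and Statistics*. Stanford Univ. Press, 1960.

[15] Y. Geng, A. Gohari, C. Nair, and Y. Yu, "On Marton's inner bound and its optimality for classes of product broadcast channels," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

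[16] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[17] D. Kleitman, "On Dedekind's problem: The number of monotone Boolean functions," *Proc. Amer. Math. Soc.*, vol. 21, 1969.

[18] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[19] D. M. Kreps, "A representation theorem for 'preference for flexibility'," *Econometrica*, vol. 47, no. 3, 1979.
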